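# Rough Fields, Same Rate: Confidence Intervals for Spatial Associations under Unknown Spatial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Health and environmental studies often ask how a binary or count response changes with a covariate at given places. Burt, Berlinghieri and Broderick gave confidence intervals for such associations that tolerate a misspecified model and nonrandom locations. Their guarantee is asymptotic and requires independent responses around a Lipschitz mean. It therefore excludes the usual geostatistical model, in which a latent field with, say, exponential covariance makes nearby responses dependent. We give intervals with finite-sample coverage, at any locations in any metric space, for a class containing both models. The covariance of the field is unknown and nonparametric, subject to a bound on its roughness, and the width adapts to the roughness actually present. For $N$ evenly spread locations in the plane, guarding against fields as rough as the exponential model leaves the Lipschitz rate $N^{-1/4}$ intact, whereas a worst-case smoothness bound gives $N^{-1/6}$. We prove that the exponential model is the exact threshold, and we find the optimal rate on grids in every dimension. The roughness bound can be dropped if every site is measured twice. It can also be dropped for Matérn fields if asymptotic coverage suffices.

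## 1 Introduction

Suppose an epidemiologist wants to know how infection varies with rainfall across a list of villages, and has survey data from other villages. A logistic regression coefficient is a convenient summary. But the logistic model is unlikely to be correct, and neither set of villages was drawn at random. Burt et al. (2025b), building on Burt et al. (2025a), handle both problems. They average the responses nearest to each target, fit a generalized linear model (GLM) to these averages, and widen the usual interval by a bound on the bias. Their main theorem gives asymptotic coverage as training locations accumulate at the targets. It assumes independent responses, a mean with known Lipschitz constant, a continuous variance and bounded fourth moments. On $N$ evenly spread locations in $d$ dimensions, the width has order $N^{-1/(d+2)}$.

Nearby villages also share unmeasured causes of infection. Geostatistics represents these by a latent random field (Diggle et al., 1998), often with exponential or Matérn covariance. With an exponential covariance, that theorem does not apply. If we average over the field, the responses are dependent. If we condition on it, the mean is almost surely not Lipschitz.

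Two repairs suggest themselves. (A) We could fit a parametric covariance model, but coverage would then rest on that model being right. (B) We could assume that the mean is Hölder with exponent $\eta<1$. But every interval valid over a Hölder ball has width at least of order $N^{-\eta/(2\eta+d)}$, even when the mean is constant (Low, 1997). For exponential roughness in the plane, this turns $N^{-1/4}$ into $N^{-1/6}$.

We use a property that standard random fields have and worst-case Hölder functions lack: they are about equally rough everywhere. Roughness at a target can therefore be measured elsewhere on the map. This leads to four results.

- **Coverage (Theorem 1).** Our intervals are valid at every sample size and every set of locations, for Lipschitz means and latent fields alike. The coverage conclusion of Burt et al. (2025b) follows for the larger class, without their continuity and fourth-moment conditions (Corollary 1).
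- **Width (Theorem 2).** The width adapts to the unknown roughness with no logarithmic loss. In the plane, protection against exponential covariances costs only a constant factor.
- **Optimality (Theorem 3).** The rates are optimal on grids in every dimension. In the plane, protection against rougher fields costs a power of $N$.
- **Asymptotic coverage with no roughness bound (Theorem 4).** On evenly spread locations, one interval handles Matérn fields of every smoothness and keeps the rate $N^{-1/(d+2)}$ at Lipschitz means.

We borrow the idea of measuring error by a quadratic statistic from work on adaptive confidence balls (Cai and Low, 2006; Robins and van der Vaart, 2006). That work controls error averaged over space, whereas we need coverage at prescribed targets under an arbitrary design. Appendix B discusses this and other earlier work.

## 2 Setup and Background

We state our assumptions on the data and then recall the estimand. The notation follows Burt et al. (2025b).

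### 2.1 Data-Generating Process

The training locations $S_1,\dots,S_N$ and the distinct targets $S^\star_1,\dots,S^\star_M$ are fixed points of a metric space $(\mathcal S,d_{\mathcal S})$. Training locations may repeat. We observe a response $Y_n$ at each $S_n$, and a fixed matrix $X^\star\in\mathbb R^{M\times P}$ whose rows are the target covariates. The mean surface $f:\mathcal S\to\mathbb R$ may be random. Probabilities refer to the joint law of $f$ and the responses.

**Assumption 1.** Given $f$, the responses are independent and $\mathbb E[Y_n\mid f]=f(S_n)$. The variable $V=\max_n\operatorname{Var}(Y_n\mid f)$ satisfies $\mathbb EV\le\sigma^2$, where $\sigma>0$.

For binary responses we can take $\sigma=1/2$. Without conditioning on $f$, the responses can be strongly dependent at all distances.

**Assumption 2.** There is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma\le\omega$ such that the following holds. For all $s,s'\in\mathcal S$, writing $t=d_{\mathcal S}(s,s')$ and $\Delta=|f(s)-f(s')|$,

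$$(\mathbb E\Delta^2)^{1/2}\le Lt+\gamma(t),\tag{1}$$

$$\mathbb P\{\Delta+Lt<x\gamma(t)\}\le Kx\qquad\text{for all }x>0.\tag{2}$$

The analyst supplies $\sigma$, $L\ge0$, $K\ge1$, and a nondecreasing *envelope* $\omega:[0,\infty)\to[0,\infty]$. The *roughness* $\gamma$, which plays the role of the square root of a variogram, is unknown. Inequality (2) says that whatever roughness there is can be seen at every pair of locations.

**The Lipschitz model.** A deterministic $L$-Lipschitz mean satisfies Assumption 2 with $\gamma=0$, for every $K$ and $\omega$. So every process allowed by Burt et al. (2025b) is allowed here.

**Latent Gaussian fields.** The standard spatial mixed models are also allowed.

**Proposition 1.** *Let $f=G(g+Z)$, where $G$ is the identity, the logistic function, the exponential function, or the standard normal distribution function $\Phi$. Let $g$ be deterministic and $L_g$-Lipschitz, with $|g|\le b$. Let $Z$ be a centered Gaussian field with constant variance at most $\varsigma^2$, where $\varsigma\le1/2$ if $G=\Phi$. Suppose that, for a nondecreasing function $v$ and some $\Lambda\ge1$,*

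$$v(t)/\Lambda\le\operatorname{sd}\{Z(s)-Z(s')\}\le v(t),\qquad t=d_{\mathcal S}(s,s').\tag{3}$$

*Then (1) and (2) hold with $L=C_1L_g$, $\gamma=C_1v$ and $K=C_2\Lambda$, where $C_1,C_2$ depend only on $b$ and $\varsigma$. Every continuous isotropic covariance on $\mathbb R^d$, $d\ge2$, satisfies (3) with $\Lambda$ depending only on $d$.*

The proof is in Appendix A. A Matérn field of smoothness $\nu<1$ has $v(t)\asymp t^\nu$ near zero (Stein, 1999). The exponential covariance is the case $\nu=1/2$.

### 2.2 Model and Estimand

Let $\kappa:\mathbb R\to\mathbb R$ be the cumulant function of a canonical GLM, smooth and with $\kappa''>0$. Put

$$\tau(x)=\arg\max_{\beta\in\mathbb R^P}\sum_{m=1}^M\big\{x_mX_m^{\star\mathrm T}\beta-\kappa(X_m^{\star\mathrm T}\beta)\big\},\qquad\theta=(f(S^\star_m))_{m=1}^M.$$

The estimand is $\beta^{\rm MLE}=\tau(\theta)$, the best GLM approximation to the mean at the targets. For deterministic $f$, this is the estimand of Burt et al. (2025b).

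For random $f$, it describes the realized surface. We do not target $\mathbb Ef$, which one realization cannot determine: a random shift common to all locations is indistinguishable from a change of trend.

**Assumption 3.** $X^\star$ has rank $P$, and $\tau(\theta)$ exists almost surely.

By the inverse function theorem, the domain of $\tau$ is open and $\tau$ is continuously differentiable there. Its Jacobian is $(X^{\star\mathrm T}\Gamma X^\star)^{-1}X^{\star\mathrm T}$, where $\Gamma$ is diagonal with entries $\kappa''(X_m^{\star\mathrm T}\tau(x))$. In particular the Jacobian has rank $P$. On $\mathbb R^M$ we use the norm $\|x\|^2=M^{-1}\sum_mx_m^2$.

## 3 Inference for Misspecified GLMs under Unknown Spatial Dependence

**Overview of Inference Strategy.** We estimate $\theta$ by nearest-neighbor averages. More neighbors give less noise, but more exposure to the roughness of $f$. For each candidate number of neighbors, we use held-out responses to test whether the roughness at the relevant distance is small. We then use the largest candidate that passes.

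### 3.1 Confidence Intervals with Finite-Sample Coverage

Fix $\alpha\in(0,1)$. Using only the locations, split the training indices into an *estimation set* and a *calibration set*.

A *level* is an integer $i\ge0$ such that the estimation set has at least $4^i$ elements. Let $\hat\theta^i_m$ be the average response at the $4^i$ estimation locations nearest to $S^\star_m$, with ties broken by index. Let $h_i$ be the largest distance from a target to one of its $4^i$ neighbors. The noise scale at level $i$ is

$$\varepsilon_i=\sigma2^{-i}.$$

**Measuring Roughness.** A squared difference of responses mixes roughness with noise of unknown variance. We remove the noise variance by multiplying two independent measurements of nearly the same difference.

**Definition 1 (Plan).** A *plan* consists of finitely many blocks. Block $j$ has two training locations $a_j,b_j$ and four sets $A_j,A_j',B_j,B_j'$ of calibration indices, each of size $n_j\ge1$. All sets in the plan are disjoint. Let $\delta$ be the smallest number such that, for every $j$, the locations indexed by $A_j\cup A'_j$ are within $\delta$ of $a_j$, and those indexed by $B_j\cup B_j'$ are within $\delta$ of $b_j$. Put

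$$h=\min_jd_{\mathcal S}(a_j,b_j),\qquad H=\max\Big\{\delta,\max_jd_{\mathcal S}(a_j,b_j)\Big\},\qquad\Pi=\sum_jn_j^2.$$

The plan is *admissible for level $i$* if

$$h\ge h_i,\qquad LH\le\varepsilon_i,\qquad\Pi\ge16^i,\qquad\omega(\delta)\le\varepsilon_i.\tag{4}$$

Writing $\bar Y_A$ for the average response over $A$, the plan's statistic is

$$T=\frac1\Pi\sum_jn_j^2\,(\bar Y_{A_j}-\bar Y_{B_j})(\bar Y_{A'_j}-\bar Y_{B'_j}).$$

**Statement of Confidence Intervals.** For each level, choose one admissible plan or none, again using only the locations. Plans for different levels may share data. *Accept* level $i$ in either of two cases:

- $Lh_i+\omega(h_i)\le\varepsilon_i$, in which case we call the acceptance *automatic*;
- the level has a plan, and its statistic satisfies $T\le112\,\varepsilon_i^2/\alpha$.

Let $\hat\imath$ be the largest accepted level, and define

$$C_\star=K(160/\alpha)^2,\qquad\hat\rho=\frac{2C_\star}{\sqrt\alpha}\,\varepsilon_{\hat\imath},\qquad\mathcal B=\{x:\|x-\hat\theta^{\hat\imath}\|\le\hat\rho\}.\tag{5}$$

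If no level is accepted, put $\hat\rho=\infty$ and $\mathcal B=\mathbb R^M$. Our interval $I_p$ is the smallest interval containing $\tau_p(x)$ for every $x\in\mathcal B$ in the domain of $\tau$.

**Theorem 1.** *Suppose Assumptions 1 to 3. For every metric space, every set of locations, and every choice of split and admissible plans, the following hold.*

*(a) $\mathbb P(\beta^{\rm MLE}_p\in I_p\text{ for all }p)\ge\mathbb P(\theta\in\mathcal B)\ge1-\alpha$.*

*(b) If the plan for level $i$ has $\gamma(H)\le\varepsilon_i$, then $\hat\rho\le2C_\star\varepsilon_i/\sqrt\alpha$ with probability at least $1-\alpha$.*

The proof is in Appendix C. In (b), the envelope is needed only at the within-cluster distance $\delta$. At the larger distance $H$, only the true roughness matters.

The radius controls the width. If $\theta\in\mathcal B$, then $|I_p|$ is at most $2\hat\rho$ times the Lipschitz constant of $\tau_p$ on the ball of radius $2\hat\rho$ about $\theta$. That constant tends to a finite limit as the radius tends to zero. We therefore state upper bounds in terms of $\hat\rho$.

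**Infill Asymptotics.** A sequence of training locations satisfies *infill* if every neighborhood of every target contains infinitely many of its terms. In this regime none of the inputs has to be known.

**Corollary 1.** *Under infill, the inputs can be chosen from the locations alone so that $\mathbb P(\beta_p^{\rm MLE}\in I_p)\to1$ and $|I_p|\to0$ in probability. This holds for every process satisfying Assumptions 1 and 3 and inequalities (1) and (2), for some $\sigma,L,K$ independent of $N$ and some $\gamma$ with $\sup_{0<t\le1}\gamma(t)\log(e/t)<\infty$.*

Taking $\gamma=0$ recovers the conclusion of Burt et al. (2025b, Theorem 2) for our intervals. The corollary simply lets the inputs grow slowly. Obtaining good rates requires the plans.

### 3.2 Optimal Width

From now on $\mathcal S=[0,1]^d$ with Euclidean distance. The targets and the inputs are fixed, with $L>0$.

**Definition 2 (Space-Filling Design).** The training locations are *$c$-space-filling* if both of the following hold.

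1. For every integer $k$ with $\log N\le k\le N$, each target has at least $k$ training locations within distance $(k/(cN))^{1/d}$.
2. For every integer $q\ge1$ with $q^d\le cN$, at least nine tenths of the $q^d$ subcubes of side $1/q$ contain at least $cN/q^d$ training locations each.

Regular grids are space-filling for small $c$. So are i.i.d. locations with density bounded away from zero, with probability tending to one (Appendix D).

**Theorem 2.** *Suppose Assumptions 1 to 3, a $c$-space-filling design, and $\gamma(t)\le B't^\nu$ on $[0,1]$ for some $B'$ and $\nu\in(0,1]$. In each case below there are an explicit split and plans, not depending on $B'$ or $\nu$, for which the stated bound holds with probability at least $1-\alpha$ for all $N\ge N_0$.*

*(a) If $\omega(t)=Bt^\eta$ with $B>0$ and $0<\eta\le\nu$, then*

$$\hat\rho\le C\max\big\{N^{-\nu/(2\nu+d)},\;N^{-2\eta/(4\eta+d)},\;N^{-\eta/d}\big\}.\tag{6}$$

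*(b) If every training location occurs exactly twice, we may take $\omega(0)=0$ and $\omega(t)=\infty$ for $t>0$. Then*

$$\hat\rho\le C\max\big\{N^{-\nu/(2\nu+d)},\;N^{-1/4}\big\}.\tag{7}$$

*The constants $C$ and $N_0$ depend only on $c,d,M,\alpha,B',\nu$ and the inputs.*

The proof is in Appendix D. The first term in each bound is the rate available to an analyst who knows $\nu$. The Lipschitz model is covered by $\nu=1$.

For $d\ge2$, the first term in (7) is always at least as large as the second. Two measurements per site therefore give full adaptation with no envelope.

**Lower Bounds.** Take binary responses and the logistic GLM. Let $\mathrm{near}(\delta)$ be the largest number of training locations within distance $\delta$ of a single target. Let $\mathrm{pairs}(\delta)$ be the number of ordered pairs $n\ne n'$ with $d_{\mathcal S}(S_n,S_{n'})\le\delta$. Call an interval *valid* over a class if it covers $\beta_p^{\rm MLE}$ with probability at least $1-\alpha$ under every process in the class.

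**Theorem 3.** *Fix $p$ and $\alpha<1/5$. There are constants $K_0=K_0(d)$ and $c_0>0$, not depending on the training locations, with the following property. Let $0<\varepsilon,\delta\le c_0$ and $\gamma_0(t)=\varepsilon\min(1,t/\delta)$. Let $\mathcal P$ be the class of binary processes satisfying Assumptions 1 to 3 with $(\sigma,L,K,\omega)=(1/2,0,K_0,\gamma_0)$.*

*(a) Suppose $I$ is valid over $\mathcal P$ and $\varepsilon^2\,\mathrm{near}(\delta)\le1$. Then $\mathbb P(|I|\ge c_0\varepsilon)\ge1-2\alpha$ under some process in $\mathcal P$.*

*(b) Suppose $I$ is valid over $\mathcal P$ and $\varepsilon^4\,\mathrm{pairs}(\delta)\le1$. Then $\mathbb P(|I|\ge c_0\varepsilon)\ge1-3\alpha$ when $f\equiv1/2$.*

*(c) Suppose $I$ is valid over all deterministic means with values in $(0,1)$ and modulus of continuity at most $\gamma_0$, and $\varepsilon^2\,\mathrm{near}(\delta)\le1$. Then the conclusion of (b) holds.*

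The proof, in Appendix E, uses only isotropic Gaussian fields for (a) and (b). These bounds thus persist if Assumption 2 is narrowed to that case. Part (c) is the classical two-point bound.

**Corollary 2.** *Let $\alpha<1/5$, $\sigma\ge1/2$ and $K\ge K_0$, and consider intervals valid under Assumptions 1 to 3.*

*(a) On a regular grid, (6) is the optimal order of width over processes with $\gamma(t)\le B't^\nu$, for any $B'>0$. On a duplicated grid, (7) is optimal.*

*(b) On a regular grid with $\omega(t)=Bt^\eta$, the rate $N^{-1/(d+2)}$ can be kept at Lipschitz means if and only if*

$$\eta\ge\max\{1/2,\;d/(d+2)\}.$$

*(c) Let the locations be i.i.d. with density bounded above and away from zero, and let $\omega(t)=Bt^\eta$. Then (6) is optimal when $\eta\ge d/4$, and for $d\le2$ the threshold is again $\eta=1/2$. These statements hold outside a set of designs of arbitrarily small probability.*

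Theorem 3 also shows why both parts of Assumption 2 are there. Without (2), part (c) forces width $N^{-\eta/(2\eta+d)}$ on a grid, even at a constant mean. Without an envelope or repeated sites, part (b) shows that the width cannot shrink at all.

### 3.3 Asymptotic Coverage without an Envelope

The fields behind Theorem 3(b) have all their variation at one very short distance. A Matérn field does not behave this way. Whatever its smoothness, there are $C_0<\infty$ and $\eta>0$ such that

$$\gamma(xt)\le C_0x^\eta\gamma(t)\qquad\text{for all }x,t\in(0,1].\tag{8}$$

Lipschitz means satisfy (8) with $\gamma=0$.

**Theorem 4.** *On $c$-space-filling designs there is a version of our interval that uses $\sigma,L,K$ but no envelope, with the following properties. Suppose Assumptions 1 and 3 and inequalities (1), (2) and (8), with $C_0$ and $\eta$ unknown. Then*

$$\liminf_{N\to\infty}\mathbb P(\beta_p^{\rm MLE}\in I_p\text{ for all }p)\ge1-\alpha.$$

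*If also $\gamma(t)\le B't^\nu$ on $[0,1]$ with $\nu\in(0,1]$, then for all large $N$ we have $\hat\rho\le CN^{-\nu/(2\nu+d)}$ with probability at least $1-\alpha$.*

The proof is in Appendix F.

## 4 Discussion

Inference for spatial associations does not require independent responses around a Lipschitz mean. It extends to latent fields with unknown covariance, in finite samples and at nonrandom locations. In the plane, the rate is unaffected down to the roughness of the exponential model. Beyond that point, the cost is governed by how many close pairs the design contains.

Our results concern coverage and rates, and we report no experiments. The constant in (5) comes from repeated use of Markov's inequality and is far too large for routine use. When the Lipschitz model is known to hold, the interval of Burt et al. (2025b) has much better constants and needs no variance bound. Practical calibration remains open. So does the optimal rate for general designs, including i.i.d. locations with $\eta<d/4$, where our bounds differ.

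## References

Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli*, 27.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86.

Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14.

Burt, D. R., Berlinghieri, R., Bates, S. and Broderick, T. (2025a). Smooth sailing: Lipschitz-driven uncertainty quantification for spatial associations. *NeurIPS*.

Burt, D. R., Berlinghieri, R. and Broderick, T. (2025b). Wrong model, right uncertainty: Spatial associations for discrete data with misspecification. arXiv:2509.01776.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Annals of Statistics*, 34.

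Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association*, 109.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics*, 92.

Diggle, P. J. and Lophaven, S. (2006). Bayesian geostatistical design. *Scandinavian Journal of Statistics*, 33.

Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics. *Journal of the Royal Statistical Society C*, 47.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Annals of Statistics*, 38.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: Discrete, continuous, and in between. *NeurIPS*.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25.

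Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62.

Mukherjee, R. and Sen, S. (2018). Optimal adaptive inference in random design binary regression. *Bernoulli*, 24.

Müller, U. K. and Watson, M. W. (2022). Spatial correlation robust inference. *Econometrica*, 90.

Picard, D. and Tribouley, K. (2000). Adaptive confidence interval for pointwise curve estimation. *Annals of Statistics*, 28.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, 34.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36.

## Appendix A. Latent Gaussian Fields Satisfy Our Assumptions

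*Proof of Proposition 1.* Fix $s,s'$. Let $\mu$ be the average of $g+Z$ at the two locations, and let $D$ be the difference. These Gaussian variables are independent because $Z$ has constant variance. Also

$$\Delta=|G(\mu+D/2)-G(\mu-D/2)|.$$

Each of the four functions satisfies $0<G'(u)\le e^{|u|}$. By the Cauchy–Schwarz inequality,

$$\|\Delta\|_{L^2}\le\|D\|_{L^4}\,\big\|e^{|\mu|+|D|/2}\big\|_{L^4}\le C_1\{L_gt+v(t)\}.$$

This is (1).

For (2) we may assume $v(t)>0$. Put $\lambda(u)=\min_{|z-u|\le1/2}G'(z)$, so that $\Delta\ge\lambda(\mu)\min(|D|,1)$. For the first three functions, $1/\lambda(u)\le4e^{|u|+1/2}$. For $\Phi$, we have $1/\lambda(u)\le\sqrt{2\pi}\,e^{u^2+1/4}$ and $\operatorname{Var}\mu\le1/4$. In each case $\mathbb E[1/\lambda(\mu)]$ is bounded in terms of $b$ and $\varsigma$.

Let $w=\operatorname{sd}(D)$, so $v(t)/\Lambda\le w\le2\varsigma$. The density of $D$ is at most $1/(2w)$. Hence for all $z>0$,

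$$\mathbb P\{\min(|D|,1)<z\}\le z\max(1,1/w)\le z(1+2\varsigma)/w.$$

Conditioning on $\mu$ gives

$$\mathbb P\{\Delta<xC_1v(t)\}\le xC_1\Lambda(1+2\varsigma)\,\mathbb E[1/\lambda(\mu)],$$

which implies (2).

Finally, a continuous isotropic covariance on $\mathbb R^d$ has the form $\int\Omega_d(tr)\,F(dr)$ for a finite measure $F$ on $[0,\infty)$ (Schoenberg, 1938). Here $\Omega_d(x)=\mathbb E\cos(xu_1)$, with $u$ uniform on the unit sphere. For $d\ge2$, we have $\Omega_d(x)<1$ for $x>0$, $\Omega_d(x)\to0$ at infinity, and $1-\Omega_d(x)\sim x^2/(2d)$ at zero. So $1-\Omega_d(x)\asymp\min(1,x^2)$ with constants depending only on $d$. Thus (3) holds with $v(t)^2$ a multiple of $\int\min(1,t^2r^2)\,F(dr)$. ∎

## Appendix B. Alternative Approaches and Earlier Work

**Bounds on the Bias.** The estimand and the nearest-neighbor estimator are from Burt et al. (2025a,b). Armstrong and Kolesár (2018) develop optimal intervals for linear functionals over a known convex class of means.

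**Adaptive Confidence Sets.** In $L^2$, confidence balls can adapt over smoothness indices between $\eta$ and $2\eta$ (Cai and Low, 2006; Robins and van der Vaart, 2006). Mukherjee and Sen (2018) and Aronow and Lopatto (2026) treat binary responses under random design. Cai et al. (2014) construct adaptive bands that cover at most locations.

The middle term of (6) is the testing rate behind these results (Ingster and Suslina, 2003), and our threshold $1/2$ reflects the same factor of two. The last term has an analogue in variance estimation on a fixed design (Wang et al., 2008). What we add is coverage at specified targets under any design, together with lower bounds for isotropic fields. Condition (2) is a small-ball condition of the kind used by Mendelson (2015).

**Self-Similarity.** Condition (8) is a random-field counterpart of the self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010); see also Armstrong (2021). Theorems 1 to 3 do not use it.

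**Replication and Close Pairs.** Barber (2020) shows that distribution-free intervals for a binary mean cannot shrink when the covariates have no atoms. Lee and Barber (2021) show that repeated covariate values change this conclusion. Close pairs are also a familiar device in geostatistical design (Diggle and Lophaven, 2006).

**Robust Standard Errors.** Conley (1999) and Müller and Watson (2022) allow spatial correlation in inference on population parameters. They do not address the error from carrying a misspecified fit to new locations.

## Appendix C. Proof of Finite-Sample Coverage

We first show that a plan's statistic separates small roughness from large roughness. The probability of a false acceptance decays as a power of the roughness. This lets us sum over all levels without a logarithmic loss.

### C.1 Behavior of the Test

**Lemma C.1.** *Suppose Assumption 1 and inequalities (1) and (2). Let $\varepsilon>0$, and take a plan with $LH\le\varepsilon$ and $\Pi\ge\sigma^4/\varepsilon^4$. Put $\tilde\varepsilon=\max\{\varepsilon,\gamma(\delta)\}$ and $u=\gamma(h)/\tilde\varepsilon$.*

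*(a) If $\gamma(H)\le\varepsilon$, then $\mathbb P(T\le112\varepsilon^2/\alpha)\ge1-\alpha$.*

*(b) If $u\ge32K/\alpha$, then $\mathbb P(T\le112\varepsilon^2/\alpha)\le23\sqrt{K/u}$.*

*Proof.* Put $w_j=n_j^2/\Pi$ and $|z|_w^2=\sum_jw_jz_j^2$. Let $x_j=f(a_j)-f(b_j)$ and $U=|x|_w$.

*Step 1: $T$ is close to $U^2$.* Write

$$\bar Y_{A_j}-\bar Y_{B_j}=x_j+r_j+e_j,$$

where $x_j+r_j$ is the conditional mean given $f$. Define $r'_j,e'_j$ in the same way from the primed sets. By (1) and Minkowski's inequality, $r_j$ and $r_j'$ have $L^2$ norm at most $2\{L\delta+\gamma(\delta)\}\le4\tilde\varepsilon$.

Put $Q=2V/\sqrt\Pi$ and $R^2=|r|_w^2+|r'|_w^2+2Q$. Then

$$\mathbb ER^2\le32\tilde\varepsilon^2+4\sigma^2/\sqrt\Pi\le36\tilde\varepsilon^2.\tag{C.1}$$

Given $f$, all the $e_j$ and $e'_j$ are independent and centered, with variance at most $2V/n_j$. Hence $\mathbb E[T\mid f]=\sum_jw_j(x_j+r_j)(x_j+r'_j)$, and

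$$\big|\mathbb E[T\mid f]-U^2\big|\le2UR+R^2/2.$$

Since $n_j\le\sqrt\Pi$, we have $2Vw_j/n_j\le Q$. Also $\sum_j(2Vw_j/n_j)^2=Q^2$. Therefore

$$\operatorname{Var}(T\mid f)\le Q\big(|x+r|_w^2+|x+r'|_w^2\big)+Q^2\le R^2(U+R)^2+R^4/4.$$

Adding the conditional bias and standard deviation gives

$$\mathbb E\big[\,|T-U^2|\;\big|\;f\big]\le3UR+2R^2.\tag{C.2}$$

*Step 2: part (a).* Here $\tilde\varepsilon=\varepsilon$, since $\delta\le H$. By (1), $\mathbb EU^2\le\{LH+\gamma(H)\}^2\le4\varepsilon^2$. Then (C.1), (C.2) and the Cauchy–Schwarz inequality give

$$\mathbb E|T|\le(4+36+72)\varepsilon^2=112\varepsilon^2.$$

Markov's inequality proves (a).

*Step 3: part (b).* Put $\lambda=\sqrt{14u/K}$, so that $\lambda^2\ge448/\alpha$. Each block has $Ld_{\mathcal S}(a_j,b_j)\le\tilde\varepsilon$ and $\gamma(d_{\mathcal S}(a_j,b_j))\ge u\tilde\varepsilon$. So (2) gives

$$\mathbb P(|x_j|<\sqrt2\lambda\tilde\varepsilon)\le K(\sqrt2\lambda+1)/u.$$

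If $U<\lambda\tilde\varepsilon$, then the blocks with $|x_j|<\sqrt2\lambda\tilde\varepsilon$ have total weight above $1/2$. Markov's inequality applied to this total weight yields

$$\mathbb P(U<\lambda\tilde\varepsilon)\le2K(\sqrt2\lambda+1)/u\le3K\lambda/u,$$

where we used $\lambda\ge12$. This step needs no independence between the $x_j$.

Now suppose $U\ge\lambda\tilde\varepsilon$. Then $T\le112\varepsilon^2/\alpha$ implies $T\le U^2/4$. By (C.2), the conditional probability of this given $f$ is at most

$$\min\Big\{1,\;\frac{4R}U+\frac{8R^2}{3U^2}\Big\}\le\frac{7R}{U}\le\frac{7R}{\lambda\tilde\varepsilon}.$$

By (C.1), the last expression has mean at most $42/\lambda$. The total probability is therefore at most

$$3K\lambda/u+42/\lambda=6\sqrt{14K/u}\le23\sqrt{K/u}.\qquad∎$$

### C.2 Proof of Theorem 1

An admissible plan for level $i$ meets the conditions of Lemma C.1 with $\varepsilon=\tilde\varepsilon=\varepsilon_i$. Part (b) of the theorem follows from Lemma C.1(a). We prove part (a).

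*Step 1: rough levels are rejected.* Put $u_i=\gamma(h_i)/\varepsilon_i$, and call level $i$ *rough* if $u_i>C_\star$. A rough level is never accepted automatically, because $\gamma\le\omega$. Since $h_i$ is nondecreasing, $u_{i+1}\ge2u_i$. Since $C_\star\ge32K/\alpha$ and $h\ge h_i$, Lemma C.1(b) gives

$$\mathbb P(\text{some rough level is accepted})\le\frac{23\sqrt{K/C_\star}}{1-2^{-1/2}}\le\frac\alpha2.\tag{C.3}$$

Every accepted level has $Lh_i\le\varepsilon_i$. The levels that have this property and are not rough form an initial segment $\{0,\dots,i^\star\}$, possibly empty. This segment is deterministic. Outside the event in (C.3), either no level is accepted and $\theta\in\mathcal B$, or $\hat\imath\le i^\star$. So we may assume that the segment is nonempty.

*Step 2: the error at the selected level.* Write $\hat\theta^i-\theta=b^i+\xi^i$, where $b^i=\mathbb E[\hat\theta^i\mid f]-\theta$. For $i\le i^\star$, inequality (1) and Minkowski's inequality give

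$$\mathbb E\|b^i\|^2\le\{Lh_{i^\star}+\gamma(h_{i^\star})\}^2\le(C_\star+1)^2\varepsilon_{i^\star}^2.$$

Summing a geometric series,

$$\mathbb E\sum_{i\le i^\star}\|b^i\|^2/\varepsilon_i^2\le\tfrac43(C_\star+1)^2.$$

Condition on $f$ and the calibration responses. This fixes $\hat\imath$ and every $b^i$. By Assumption 1, each $\xi^i$ is conditionally centered, and the conditional mean of $\|\xi^i\|^2$ is at most $V4^{-i}=\varepsilon_i^2V/\sigma^2$. It follows that

$$\mathbb E\bigg[\frac{\|\hat\theta^{\hat\imath}-\theta\|^2}{\varepsilon_{\hat\imath}^2}\,1\{\hat\imath\text{ exists and }\hat\imath\le i^\star\}\bigg]\le\tfrac43(C_\star+1)^2+1\le2C_\star^2.$$

By Markov's inequality and (5), the probability that $\hat\imath\le i^\star$ and $\theta\notin\mathcal B$ is at most $\alpha/2$. Together with (C.3), this gives $\mathbb P(\theta\in\mathcal B)\ge1-\alpha$. On that event, $\tau_p(\theta)\in I_p$ for every $p$. ∎

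### C.3 Proof of Corollary 1

Use all the data for estimation, and use no plans. For an integer $a\ge1$, take $\sigma=L=K=a$ and replace $\alpha$ by $\alpha/a$. Take $\omega(0)=0$, $\omega(t)=a/\log(e/t)$ on $(0,1]$, and $\omega(t)=\infty$ for $t>1$. The radius is then a deterministic number $\rho_N(a)$.

Under infill, $h_i\to0$ for each fixed $i$. So every level is eventually accepted, and $\rho_N(a)\to0$. Let $a_N$ be the largest $a\le N$ with $\rho_N(a)\le1/a$, or $1$ if there is none. Then $a_N\to\infty$ and $\rho_N(a_N)\to0$.

Assumptions 1 and 2 persist when the inputs increase. They therefore hold with $a=a_N$ for all large $N$, and Theorem 1 gives $\mathbb P(\theta\in\mathcal B)\ge1-\alpha/a_N$. Continuity of $\tau$ at $\theta$ gives $|I_p|\to0$ in probability. ∎

## Appendix D. Proof of the Width Bounds

### D.1 Space-Filling Designs

Both conditions of Definition 2 follow for grids by counting. Now take i.i.d. locations with density at least $p_0>0$, and let $c$ be small.

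For condition 1, a Chernoff bound gives failure probability at most $e^{-k}$ for each target and each $k$. The sum over $k\ge\log N$ tends to zero.

For condition 2, call a cube deficient if it has fewer than $cN/q^d$ locations. This has probability at most $\exp\{-p_0N/(8q^d)\}$. If $q^d\le p_0N/(24\log N)$, a union bound shows that some cube is deficient with probability at most $N^{-2}$. For larger $q$ with $q^d\le cN$, the expected number of deficient cubes is at most $q^d/20$. Moving one location changes this number by at most one. By the bounded differences inequality, it exceeds $q^d/10$ with probability at most $\exp\{-q^{2d}/(200N)\}$. The sum of these bounds over $q$ tends to zero.

### D.2 Construction of the Plans

Let the estimation set consist of the $\lfloor N^{2/(d+2)}\rfloor$ nearest neighbors of each target. If locations are duplicated, add their twins. This set has $o(N)$ elements.

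We build plans only for levels with $\log N\le4^i\le N^{2/(d+2)}$. For these levels,

$$h_i\le\bar h_i:=(4^i/(cN))^{1/d},$$

and $\bar h_i\to0$ uniformly as $N\to\infty$.

**Lemma D.1.** *For all large $N$, the following holds for each such level and each integer $q$ with $\sqrt d/q\le\bar h_i$ and $q^d\le cN/4$. There is a plan with*

$$\delta\le\sqrt d/q,\qquad\bar h_i\le h\le H\le4\bar h_i,\qquad\Pi\ge\frac{c^2N^2}{1280\,q^d}.$$

*If locations are duplicated, there is also a plan with $\delta=0$, the same bounds on $h$ and $H$, and $\Pi\ge q^d/20$.*

*Proof.* Call a cube of side $1/q$ *usable* if it has at least $cN/(2q^d)$ calibration locations. Only $o(q^d)$ cubes can contain that many estimation locations. So for large $N$, at least four fifths of the cubes are usable.

Put $\ell=\lceil q\bar h_i\rceil+1$. Then $\ell\le3q\bar h_i$, so $2\ell\le q$ for large $N$. Divide each row of cubes parallel to the first axis into runs of $2\ell$ cubes, discarding the remainder. In each run, pair each of the first $\ell$ cubes with the cube $\ell$ places later. This gives at least $q^d/4$ disjoint pairs. At least $q^d/4-q^d/5=q^d/20$ of them consist of two usable cubes.

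Make one block from each such pair. Take $a_j$ and $b_j$ to be calibration locations in the two cubes. Their distance is at least $(\ell-1)/q\ge\bar h_i$ and at most $(\ell+\sqrt d)/q\le4\bar h_i$. In each cube, choose two disjoint sets of calibration indices of size

$$n_j=\lfloor cN/(4q^d)\rfloor\ge cN/(8q^d).$$

This gives the first plan. For the second, take $n_j=1$ and use the two responses at $a_j$ and the two at $b_j$. ∎

### D.3 Proof of Theorem 2

*Part (a).* At level $i$, put

$$\delta_i=\min\{(\varepsilon_i/B)^{1/\eta},\bar h_i\},\qquad q=\lceil\sqrt d/\delta_i\rceil\le2\sqrt d/\delta_i.$$

Use the first plan of Lemma D.1 if $q^d\le cN/4$ and that plan is admissible. This rule does not involve $B'$ or $\nu$.

Let $r_N$ be the maximum in (6). For a large constant $C'\ge\sigma$, choose $i$ with $C'r_N\le\varepsilon_i<2C'r_N$. Since $r_N\ge N^{-1/(d+2)}$ and $r_N$ decays polynomially, $4^i=\sigma^2/\varepsilon_i^2$ is in the range of Appendix D.2 for large $N$. We check three things.

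First, $\varepsilon_i\ge C'N^{-\eta/d}$ gives

$$N\delta_i^d\ge\min\{(C'/B)^{d/\eta},(\log N)/c\}.$$

So $q^d\le cN/4$ when $C'$ and $N$ are large. The resulting plan has $h\ge h_i$ and $\omega(\delta)\le\varepsilon_i$.

Second, for a constant $c'>0$ not depending on $C'$,

$$\Pi\ge c'\min\{N^2\varepsilon_i^{d/\eta},\;N4^i\}.$$

The first term, multiplied by $c'$, is at least $\sigma^4\varepsilon_i^{-4}=16^i$ for large $C'$, because $\varepsilon_i\ge C'N^{-2\eta/(4\eta+d)}$. The same holds for the second term, because $4^i=o(N)$.

Third,

$$H\le4\{\sigma^2/(cN\varepsilon_i^2)\}^{1/d}\le1.$$

Since $\varepsilon_i\ge C'N^{-\nu/(2\nu+d)}$, a large $C'$ gives $\max(L,B')H^\nu\le\varepsilon_i$. Hence $LH\le\varepsilon_i$ and $\gamma(H)\le\varepsilon_i$.

The plan is thus admissible, and Theorem 1(b) gives (6).

*Part (b).* Take $q=\lfloor(cN/4)^{1/d}\rfloor$. For large $N$, the bound $4^i\ge\log N$ ensures $\sqrt d/q\le\bar h_i$. Use the second plan of Lemma D.1 whenever it is admissible. It has $\omega(\delta)=0$ and $\Pi\ge c'N$.

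Choose $i$ as before, with $r_N$ now the maximum in (7). Then $\varepsilon_i\ge C'N^{-1/4}$ gives $\Pi\ge16^i$. The third check is unchanged, and Theorem 1(b) gives (7). ∎

## Appendix E. Proof of the Lower Bounds

### E.1 Proof of Theorem 3

At $\theta_0=(1/2,\dots,1/2)$ we have $\tau(\theta_0)=0$. Row $p$ of the Jacobian is nonzero. So there are a target $m$, a constant $c_1>0$, and a cube $\mathcal Q\subset[1/4,3/4]^M$ centered at $\theta_0$, such that $|\partial\tau_p/\partial\theta_m|\ge c_1$ on $\mathcal Q$.

We will choose a small constant $a\in(0,\alpha/2]$ depending on $d$ and $\alpha$, and then choose $c_0$. In particular $c_0$ will be smaller than $1$ and than the distance between any two targets.

*Step 1: a field with short range.* Let $\varphi$ be a smooth radial function supported in the ball of radius $1/4$, with $\int\varphi^2=1$. Its self-convolution $\psi=\varphi*\varphi$ is an isotropic correlation function that vanishes outside the ball of radius $1/2$. Moreover,

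$$2\{1-\psi(x)\}=\int\{\varphi(y+x)-\varphi(y)\}^2\,dy\asymp\min(1,|x|^2).$$

Let $Z_0$ be a centered Gaussian field with covariance $\psi((s-s')/\delta)$, and put $f=\Phi(a\varepsilon Z_0)$. Apply Proposition 1 with $g=0$. It gives $L=0$, a constant $K_0$ depending only on $d$, and $\gamma\le\gamma_0$ once $a$ is small. Assumption 3 holds because $\theta\in(0,1)^M$. So the Bernoulli process with mean $f$ lies in $\mathcal P$. We can realize it as

$$Y_n=1\{W_n>0\},\qquad W_n=a\varepsilon Z_0(S_n)+\xi_n,$$

with independent standard normal variables $\xi_n$.

*Step 2: the field cannot be predicted at the target.* Under the hypothesis of either (a) or (b),

$$\varepsilon^2\,\mathrm{near}(\delta/2)\le2.$$

For (b), this follows from $\mathrm{near}(\delta/2)\le1+\mathrm{pairs}(\delta)^{1/2}$.

Write $\zeta=Z_0(S_m^\star)$ and

$$Z_0=\zeta\,\psi\big((\cdot-S^\star_m)/\delta\big)+Z^\perp.$$

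Then $Z^\perp$ is independent of $\zeta$, and it determines $\theta_{m'}$ for every $m'\ne m$. Given $Z^\perp$ and $W$, the variable $\zeta$ is Gaussian with precision

$$1+a^2\varepsilon^2\sum_n\psi\big((S_n-S_m^\star)/\delta\big)^2\le3.$$

Its conditional density is therefore at most $1$. This conditioning also fixes $I$, once we condition on any independent randomization that $I$ uses.

On the interval of values of $\zeta$ for which $\theta\in\mathcal Q$, we have $\Phi'(a\varepsilon\zeta)\ge1/4$. There, $\beta_p^{\rm MLE}$ is monotone in $\zeta$ with absolute slope at least $c_1a\varepsilon/4$. Hence

$$\mathbb P(\beta_p^{\rm MLE}\in I,\ |I|<c_0\varepsilon)\le\mathbb P(\theta\notin\mathcal Q)+\frac{4c_0}{c_1a}\le\alpha$$

for small $c_0$. Validity of $I$ now gives $\mathbb P(|I|\ge c_0\varepsilon)\ge1-2\alpha$. This proves (a).

*Step 3: the field cannot be detected.* Rescaling $W$ does not change its signs. The vector $W/\sqrt{1+a^2\varepsilon^2}$ has law $\mathcal N(0,\mathrm{Id}+E)$, where $E$ has zero diagonal. Under the hypothesis of (b), its Frobenius norm satisfies

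$$\|E\|_F^2\le a^4\varepsilon^4\,\mathrm{pairs}(\delta)\le a^4.$$

The eigenvalues $\lambda_n$ of $E$ therefore lie in $[-1/2,1/2]$, and

$$\mathrm{KL}\big(\mathcal N(0,\mathrm{Id}+E),\,\mathcal N(0,\mathrm{Id})\big)=\frac12\sum_n\{\lambda_n-\log(1+\lambda_n)\}\le\frac{a^4}2.$$

The signs of a $\mathcal N(0,\mathrm{Id})$ vector give the responses under $f\equiv1/2$. By Pinsker's inequality, the two laws of the responses differ by at most $a^2/2\le\alpha$ in total variation. Transferring the conclusion of Step 2 proves (b).

*Step 4: part (c).* Take the deterministic mean

$$f_1(s)=\tfrac12+a\varepsilon\,(1-|s-S_m^\star|/\delta)_+.$$

Its modulus of continuity is at most $\gamma_0$. For small $c_0$, its $p$th coefficient has absolute value at least $c_1a\varepsilon\ge c_0\varepsilon$.

The divergence of its response law from that under $f\equiv1/2$ is at most $4a^2\varepsilon^2\,\mathrm{near}(\delta)\le4a^2$. The total variation distance is thus at most $\sqrt2a\le\alpha$. So under $f\equiv1/2$, the interval contains both coefficients with probability at least $1-3\alpha$. ∎

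### E.2 Proof of Corollary 2

For $0<r\le1$ we have $\gamma_0(t)\le\varepsilon(t/\delta)^r$. So $\mathcal P$ lies in the class with envelope $Bt^\eta$ whenever $\varepsilon\le B\delta^\eta$.

On a regular grid, $\mathrm{near}(\delta)\le CN\delta^d$ for $\delta\ge N^{-1/d}$, and $\mathrm{pairs}(\delta)\le CN^2\delta^d$ for all $\delta$. Also $\mathrm{pairs}(\delta)=0$ below the grid spacing. Apply Theorem 3 as in the table, with $\varepsilon$ a small constant multiple of the stated order.

| Part | $\delta$ | Order of $\varepsilon$ | Process under which the bound holds |
|---|---|---|---|
| (a) | $N^{-1/(2\nu+d)}$ | $N^{-\nu/(2\nu+d)}$ | a field with $\gamma(t)\le B't^\nu$ |
| (b) | $N^{-2/(4\eta+d)}$ | $N^{-2\eta/(4\eta+d)}$ | $f\equiv1/2$ |
| (b) | half the grid spacing | $N^{-\eta/d}$ | $f\equiv1/2$ |
| (c) | $N^{-1/(d+2)}$ | $N^{-1/(d+2)}$ | $f\equiv1/2$ |

The first three rows match (6). On a duplicated grid, the first row still applies, and $\mathrm{pairs}(\delta)=N$ below the spacing. Theorem 3(b) then gives $N^{-1/4}$, which matches (7). This proves (a).

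By the last three rows and (6) with $\nu=1$, the optimal rate at Lipschitz means is

$$\max\{N^{-1/(d+2)},\,N^{-2\eta/(4\eta+d)},\,N^{-\eta/d}\}.$$

The second term is at most the first exactly when $\eta\ge1/2$. The third is at most the first exactly when $\eta\ge d/(d+2)$. This proves (b).

For i.i.d. locations with bounded density, the bounds $CN\delta^d$ and $CN^2\delta^d$ hold in expectation. After enlarging $C$, Markov's inequality shows that they hold at the radii in rows 1, 2 and 4 with probability as close to one as we wish. So those three rows remain valid. The third term of (6) is at most the second when $\eta\ge d/4$, which includes the case $d\le2$, $\eta\ge1/2$. This proves (c). ∎

## Appendix F. Proof of Asymptotic Coverage without an Envelope

*Proof of Theorem 4.* Use the split of Appendix D.2 and put $z_N=\exp\sqrt{\log N}$. Consider only levels with $z_N^{2d}\le4^i\le N^{2/(d+2)}$. For each, take $q=\lceil\sqrt d\,z_N/\bar h_i\rceil$. For large $N$, Lemma D.1 applies and gives a plan with

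$$\delta\le\bar h_i/z_N,\qquad\bar h_i\le h\le H\le4\bar h_i,\qquad\Pi\ge c'N4^i/z_N^d\ge16^i.$$

Accept the level if $LH\le\varepsilon_i$ and $T\le112\varepsilon_i^2/\alpha$. There is no automatic acceptance. Define the interval by (5).

Now call a level rough if $\gamma(\bar h_i)>C_\star\varepsilon_i$. By (8), $\gamma(\delta)\le C_0z_N^{-\eta}\gamma(\bar h_i)$. At a rough level, the quantity $u$ in Lemma C.1 therefore satisfies

$$u\ge\min\{\gamma(\bar h_i)/\varepsilon_i,\;z_N^\eta/C_0\}.$$

For large $N$ this is at least $32K/\alpha$. There are at most $\log N$ levels. Summing Lemma C.1(b) as in (C.3) gives

$$\mathbb P(\text{some rough level is accepted})\le\frac\alpha2+23(\log N)\sqrt{KC_0z_N^{-\eta}}=\frac\alpha2+o(1).$$

Every accepted level has $L\bar h_i\le\varepsilon_i$, and the neighbors at level $i$ are within $\bar h_i$ of their targets. So Step 2 of Appendix C.2 applies to the present levels, with $\bar h_i$ in place of $h_i$. The coverage is at least $1-\alpha-o(1)$.

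For the width, choose $i$ with $C'N^{-\nu/(2\nu+d)}\le\varepsilon_i<2C'N^{-\nu/(2\nu+d)}$, where $C'\ge\sigma$ is large. Since $z_N=N^{o(1)}$, this level is in the allowed range for large $N$. The third check in Appendix D.3 gives $LH\le\varepsilon_i$ and $\gamma(H)\le\varepsilon_i$. By Lemma C.1(a), the level is accepted with probability at least $1-\alpha$, and then $\hat\rho\le2C_\star\varepsilon_i/\sqrt\alpha$. ∎
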